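# Hidden matrix convexity of maximum eigenvalue functions and its cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexity of a maximum eigenvalue function $f=\lambda_1\circ B$ is usually secured by assuming that $B$ is matrix convex. We ask the converse question: if $f$ is convex, is it the maximum eigenvalue of some smooth matrix convex mapping of the same variables? Suppose that $B$ is smooth, that its largest eigenvalue has multiplicity $r$ at a point where the transversality condition holds, and that $f$ is strongly convex nearby. We show that the answer is then locally yes, with an explicit mapping of size $r(r+1)/2$. For $r\le 2$, size $r$ suffices and transversality is preserved. For every $r\ge3$ there is a quadratic mapping $B$ satisfying these assumptions for which every smooth matrix convex representation of $f$ has multiplicity at least $r(r+1)/2-1$, and none is transversal at the point. The worst-case size is thus determined to within one. Existence can fail if transversality is dropped or if strong convexity is weakened to convexity.

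**Keywords** Eigenvalue optimization · Matrix convexity · Hidden convexity · Transversality · $\mathcal{VU}$-decomposition · Biquadratic form · Bilinear matrix inequality

**Mathematics Subject Classification** 15A18 · 52A41 · 90C22 · 90C25 · 49J52

## 1 Introduction

The largest eigenvalue of a parametrized symmetric matrix is a basic example of a structured nonsmooth function (Lewis and Overton 1996). Its second-order theory near a multiple eigenvalue goes back to Overton and Womersley (1995) and Shapiro and Fan (1995). Oustry (1999) expressed this theory, for affine mappings, through the $\mathcal U$-Lagrangian of Lemaréchal et al. (2000).

Consider the model

$$(P)\qquad \min_{x\in R^m} f(x):=\lambda_1(B(x)),$$

where $B$ is a smooth symmetric matrix-valued mapping. Huang et al. (2017) study the $\mathcal{VU}$-decomposition of (P) under two hypotheses: $B$ is convex in the Löwner order, or *matrix convex*, and $B$ is transversal to the manifold of matrices whose largest eigenvalue has the given multiplicity.

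Matrix convexity makes $f$ convex. It also makes the maximum eigenvalue of each linearization of $B$ a lower bound for $f$, a useful property for models of spectral bundle type (Helmberg and Rendl 2000; Noll and Apkarian 2005). However, it is a property of the formula for $f$. Conjugating $B(x)$ by an orthogonal matrix that depends on $x$ leaves $f$ unchanged and can destroy matrix convexity. This raises the following question.

> If $\lambda_1\circ B$ is convex, does it equal $\lambda_1\circ A$ for a smooth matrix convex mapping $A$? How large must $A$ be, and can $A$ be chosen transversal?

We have not found this question in the literature. Nie (2011) observes that a matrix inequality may define a convex set without being matrix concave, and studies semidefinite representations when matrix concavity is assumed. Helton and Nie (2010) replace scalar defining functions of a convex set by concave ones. Augmented Lagrangians reveal local convexity near a solution (Rockafellar 2023). These constructions keep a feasible set or a solution, but change function values. Other forms of hidden convexity rely on a change of variables (Levin et al. 2022; Chandrasekaran et al. 2025). Here both the variables and the values of $f$ must be kept.

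Our results are as follows. Let $r$ be the multiplicity at a point $x^*$, and put $N_r=r(r+1)/2$.

1. If $B$ is transversal at $x^*$ and $f$ is strongly convex near $x^*$, then $f$ has a local matrix convex representation of size $N_r$ (Theorem 3.2). If these hypotheses hold throughout, the local representations can be glued over a compact set (Theorem 3.3).
2. Neither hypothesis can be removed. For example, $\|x\|+\|x\|^3$ on $R^2$ comes from a transversal $2\times2$ mapping, but has no smooth matrix convex representation of any size at the origin (Sect. 3.3).
3. Under the same hypotheses and for $r\le2$, there is a transversal representation of size $r$ (Theorem 4.1).
4. For each $r\ge3$ there is a quadratic $B$ satisfying the hypotheses for which every smooth matrix convex representation has multiplicity at least $N_r-1$ (Theorem 4.2). This persists under small perturbations that keep the multiplicity at the point.

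Thus, for strongly convex functions with a transversal description, matrix convexity alone is no restriction. Requiring matrix convexity and transversality of the same mapping is a restriction precisely when $r\ge3$.

The construction combines a Kronecker sum, a classical device for eigenvalue functions (see Nie and Sturmfels 2009), with the penalty argument of Finsler (1937). Passing to the symmetric square is in the spirit of the symmetric extensions of Doherty et al. (2004). The case $r=2$ uses a theorem of Calderón (1973), and the lower bound begins with a dilation argument modelled on Stinespring (1955).

Section 2 collects preliminaries. Section 3 treats existence and Sect. 4 treats size. Section 5 discusses bilinear matrix inequalities and lower models, and Sect. 6 concludes.

We write $S_n$ for the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm. Also, $X^\dagger$ is the Moore–Penrose inverse and $[X,Y]=XY-YX$. *Smooth* means $C^\infty$. A *biquadratic form* $a(h,z)$ is a polynomial that is homogeneous of degree two in each of $h$ and $z$.

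## 2 Preparation and preliminary results

### 2.1 Reduction to the active eigenspace

Let $B$ be smooth near $x^*$. Let $\lambda^*=\lambda_1(B(x^*))$ have multiplicity $r$, and let the columns of $Q$ be an orthonormal basis of its eigenspace. With derivatives taken at $x^*$, define

$$\begin{aligned}
B_1(h)&=Q^\top DB[h]\,Q,\\
B_2(h)&=\tfrac12Q^\top D^2B[h,h]\,Q+Q^\top DB[h]\,(\lambda^*I-B(x^*))^\dagger DB[h]\,Q .
\end{aligned}\tag{2.1}$$

For a mapping called $A$ we write $A_1,A_2$. The next lemma is standard (Shapiro and Fan 1995).

**Lemma 2.1** *Near $x^*$ there is a smooth mapping $\tilde B$ into $S_r$ whose eigenvalues are the $r$ largest eigenvalues of $B(x)$, and*

$$\tilde B(x^*+h)=\lambda^*I+B_1(h)+B_2(h)+O(\|h\|^3).$$

*Proof* Let $\Pi(x)$ be the spectral projector for the $r$ largest eigenvalues. Put $U=\Pi Q(Q^\top\Pi Q)^{-1/2}$ and $\tilde B=U^\top BU$. Since $U^\top U=I$, we may shift so that $\lambda^*=0$. Then

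$$U(x^*+h)=Q+(-B(x^*))^\dagger DB[h]Q+O(\|h\|^2).$$

Substitute this into $U^\top BU$. The second-order term of $U$ does not contribute to order two, because $B(x^*)Q=0$. The remaining terms give (2.1). □

In particular, $f'(x^*;h)=\lambda_1(B_1(h))$. If the largest eigenvalue $\lambda$ of $B_1(h)$ is simple, with unit eigenvector $z$, then

$$f(x^*+th)=\lambda^*+t\lambda+t^2z^\top B_2(h)z+O(t^3)\qquad(t\downarrow0).\tag{2.2}$$

The transversality condition of Huang et al. (2017, Definition 3.1) is equivalent to the following.

**(T)** *The traceless part of $B_1$ maps $R^m$ onto the traceless matrices in $S_r$.*

Under (T), the set $\mathcal W_r=\{x:\tilde B(x)\in RI\}$ is a manifold near $x^*$. Its tangent space $\mathcal U=\{h:B_1(h)\in RI\}$ has codimension $N_r-1$. With or without (T), $\mathcal U$ is the space of directions in which $f'(x^*;h)=-f'(x^*;-h)$, so it depends only on $f$.

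*Remark 2.1* The $\mathcal U$-Hessian formula (3.11) of Huang et al. (2017) contains only the contribution of the second summand of $B_2$. For nonlinear mappings the first summand is also needed, as the case $n=1$ shows. We do not use that formula.

### 2.2 Matrix convex representations

A smooth mapping $A$ on an open convex set is matrix convex if and only if $D^2A(x)[h,h]\succeq0$ for all $x$ and $h$ (Bonnans and Shapiro 2000). In that case both summands of $A_2(h)$ in (2.1) are positive semidefinite. We call $A$ *strongly matrix convex* if $D^2A(x)[h,h]\succeq\tau\|h\|^2I$ for some $\tau>0$.

**Definition 2.1** A *matrix convex representation* of $f$ at $x^*$ is a smooth matrix convex mapping $A$, from an open convex neighborhood of $x^*$ into some $S_N$, such that $\lambda_1(A(x))=f(x)$ on that neighborhood. Its *size* is $N$. Its *multiplicity* is the multiplicity of $\lambda_1(A(x^*))$.

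We use two known facts.

**Lemma 2.2** (Finsler's argument) *Let $p$ and $q$ be continuous on a compact set, with $q\ge0$ and with $p>0$ wherever $q=0$. Then $p+\mu q>0$ for all large $\mu$.*

Indeed, $q$ has a positive lower bound on the compact set where $p\le0$.

**Lemma 2.3** (Calderón 1973) *Every nonnegative biquadratic form on $R^k\times R^2$ is a sum of squares of bilinear forms.*

## 3 Existence of matrix convex representations

### 3.1 The local construction

The relevant second-order condition is the following.

**(C)** *$z^\top B_2(h)z>0$ whenever $h\ne0$ and $z$ is a unit eigenvector of $B_1(h)$.*

It is weaker than $B_2(h)\succ0$ for all $h\neq0$, since only eigenvectors of $B_1(h)$ are tested. For $\mu>0$, define a self-adjoint operator $A(x)$ on the $N_r$-dimensional space $S_r$ by

$$A(x)Z=\tfrac12\big(\tilde B(x)Z+Z\tilde B(x)\big)+\mu\,[\tilde B(x),[\tilde B(x),Z]].\tag{3.1}$$

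**Theorem 3.1** *Suppose that (C) holds at $x^*$. For every sufficiently large $\mu$, the mapping (3.1), restricted to a neighborhood of $x^*$, is a strongly matrix convex representation of $f$.*

*Proof* The quadratic form of $A(x)$ is

$$\langle Z,A(x)Z\rangle=\operatorname{tr}\big(Z^2\tilde B(x)\big)+\mu\|[\tilde B(x),Z]\|^2 .$$

Hence

$$\tfrac12\langle Z,D^2A(x^*)[h,h]Z\rangle=\operatorname{tr}\big(Z^2B_2(h)\big)+\mu\|[B_1(h),Z]\|^2.\tag{3.2}$$

Let $\|h\|=\|Z\|=1$ and suppose that the commutator vanishes. Then $Z=\sum_i s_iz_iz_i^\top$ for an orthonormal eigenbasis $z_1,\dots,z_r$ of $B_1(h)$. By (C),

$$\operatorname{tr}\big(Z^2B_2(h)\big)=\sum_i s_i^2\,z_i^\top B_2(h)z_i>0 .$$

Lemma 2.2 shows that (3.2) is positive on the product of the unit spheres when $\mu$ is large. By continuity, $A$ is strongly matrix convex near $x^*$.

Now let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $\tilde B(x)$, with orthonormal eigenvectors $q_i$. The matrices $q_iq_j^\top+q_jq_i^\top$, $i\le j$, form an eigenbasis of $A(x)$, with eigenvalues

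$$\tfrac12(\lambda_i+\lambda_j)+\mu(\lambda_i-\lambda_j)^2=\lambda_i-(\lambda_i-\lambda_j)\big(\tfrac12-\mu(\lambda_i-\lambda_j)\big).$$

Near $x^*$ we have $\mu(\lambda_1-\lambda_r)\le\frac12$. All these numbers are then at most $\lambda_1$, and the one with $i=j=1$ equals $\lambda_1$. □

At first sight, convexity of $f$ controls only the extreme eigenvectors of $B_1(h)$. Under transversality it controls all of them.

**Theorem 3.2** *Let $B$ be smooth and satisfy (T) at $x^*$, with multiplicity $r$. The following are equivalent.*

*(i) $f$ is strongly convex on a neighborhood of $x^*$.*

*(ii) Condition (C) holds.*

*(iii) $f$ has a strongly matrix convex representation at $x^*$ of size $N_r$.*

*Proof* Theorem 3.1 gives (ii)⇒(iii). If (iii) holds, then for some $\tau>0$ the function $f-\frac\tau2\|x\|^2=\lambda_1(A-\frac\tau2\|x\|^2I)$ is convex. This gives (i).

Assume (i), with modulus $\sigma>0$. Let $h\ne0$ and let $z$ be a unit eigenvector of $B_1(h)$. By (T), the traceless part of $\tilde B$ is a submersion near $x^*$. So there are $x_t\to x^*$ and $h_t\to h$, as $t\downarrow0$, such that

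$$\tilde B(x_t)\in t\,zz^\top+RI,\qquad D\tilde B(x_t)[h_t]\in B_1(h)+RI .$$

The largest eigenvalue of $\tilde B(x_t)$ is simple, with eigenvector $z$, so $f$ is smooth near $x_t$. Apply Lemma 2.1 to $\tilde B$ at $x_t$. The second summand in (2.1) vanishes, because $D\tilde B(x_t)[h_t]z$ is a multiple of $z$. Therefore

$$\sigma\|h_t\|^2\le D^2f(x_t)[h_t,h_t]=z^\top D^2\tilde B(x_t)[h_t,h_t]z .$$

In the limit, $2z^\top B_2(h)z\ge\sigma\|h\|^2>0$. □

Adding a scalar matrix to $B$ does not affect (T), so we obtain the following consequence.

**Corollary 3.1** *If (T) holds at $x^*$ and $f$ is convex near $x^*$, then for each $\varepsilon>0$ the function $f+\varepsilon\|x-x^*\|^2$ has a matrix convex representation at $x^*$ of size $N_r$.*

### 3.2 Representations on compact sets

**Theorem 3.3** *Let $B$ be smooth on an open convex set $\Omega$, and let $f=\lambda_1\circ B$ be strongly convex on $\Omega$. Suppose that (T) holds at every point of a compact set $\mathcal C\subset\Omega$, for the multiplicity at that point. Then there is a smooth strongly matrix convex mapping $\hat A$, defined on all of $R^m$, with $\lambda_1\circ\hat A=f$ on a neighborhood of $\mathcal C$.*

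*Proof* Fix a point of $\mathcal C$ and translate it to $0$. Let $A$ be the representation (3.1) there, so that $A(0)=f(0)I$. Choose $\rho,\tau>0$ such that $A$ represents $f$ and $D^2A[h,h]\succeq\tau\|h\|^2I$ for $\|x\|<2\rho$. We may take $\tau$ no larger than the modulus of $f$. Put

$$A^0(x)=f(0)I+DA(0)[x]+\tfrac\tau2\|x\|^2I .$$

Then $\lambda_1(A^0(x))=f(0)+f'(0;x)+\frac\tau2\|x\|^2\le f(x)$ on $\Omega$.

Let $\theta:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta\le1$ set $\chi(x)=\theta(\delta\log(\rho/\|x\|))$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $\|x\|\ge\rho$. It satisfies $\|D^j\chi(x)\|=O(\delta\|x\|^{-j})$ for $j=1,2$.

Define $A^\chi=A^0+\chi\,(A-A^0)$ on $R^m$. Since $A-A^0=O(\|x\|^2)$ and $D(A-A^0)=O(\|x\|)$, we have, uniformly in $x$,

$$D^2A^\chi=(1-\chi)D^2A^0+\chi D^2A+O(\delta).$$

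So $A^\chi$ is strongly matrix convex for small $\delta$. Convexity of $\lambda_1$ gives $\lambda_1\circ A^\chi\le f$ on $\Omega$, with equality near $0$.

Finitely many such neighborhoods cover $\mathcal C$. Let $\hat A$ be the block diagonal sum of the corresponding mappings. □

### 3.3 The two hypotheses cannot be removed

*Example 3.1 (Convexity is not enough)* Let

$$M(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad B(x)=M(x)+M(x)^3 .$$

Then (T) holds at $0$, and $f(x)=\|x\|+\|x\|^3$ is convex. We claim that $f$ has no matrix convex representation at $0$.

Otherwise, restrict one to the first axis and subtract $tI$. We obtain a matrix convex $A(t)$ with $\lambda_1(A(t))=t^3$ for small $t\ge0$. Let $A_1$ and $A_2$ be the matrices (2.1) for the direction $1$, viewed as operators on $\ker A(0)$. Then $\lambda_1(A_1)=0$. Put $E=\ker A_1$.

For a unit vector $z\in E$, Lemma 2.1 gives $t^3\ge t^2z^\top A_2z+O(t^3)$. So both nonnegative summands of $z^\top A_2z$ vanish. Together with $A_1z=0$, this gives

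$$A(0)z=A'(0)z=A''(0)z=0 .$$

The nonnegative function $z^\top A''(t)z$ vanishes at $t=0$, so also $z^\top A'''(0)z=0$.

With respect to $E\oplus E^\perp$, the upper left block of $A(t)$ is therefore $O(t^4)$ and the off-diagonal block is $O(t^3)$. The lower right block is $\preceq-ctI$ for some $c>0$ and small $t>0$. To see this, split $E^\perp$ into $\ker A(0)\ominus E$ and the range of $A(0)$. The two diagonal blocks are negative definite of orders $t$ and $1$, and their coupling is $O(t)$.

It follows that $\lambda_1(A(t))\le O(t^4)+O(t^6/t)$, a contradiction.

*Example 3.2 (Transversality is needed)* Let

$$B(x)=\begin{pmatrix}x_1^2-x_2^2&c\,x_1x_2\\c\,x_1x_2&x_2^2-x_1^2\end{pmatrix},\qquad f=\sqrt p,\qquad p=x_1^4+(c^2-2)x_1^2x_2^2+x_2^4 .$$

For $c=2$ we have $f=\|x\|^2$. The Hessian of $f$ away from the origin is homogeneous of degree zero and depends continuously on $c$. Hence $f$ is strongly convex for $c$ close to $2$. Fix such a $c\ne2$. Then $p$ is not the square of a polynomial.

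Suppose that $A$ is a matrix convex representation at $0$. Since $f'(0;\cdot)=0$, we have $A_1=0$. Lemma 2.1 and homogeneity give $f(h)=\lambda_1(A_2(h))$.

The polynomial $\det(\lambda I-A_2(h))$ thus vanishes at $\lambda=\sqrt{p(h)}$. As $\lambda^2-p$ is irreducible over $R(h)$, it also vanishes at $\lambda=-\sqrt{p(h)}$. This contradicts $A_2(h)\succeq0$.

## 4 The size of a representation

### 4.1 Double eigenvalues

For $r=2$, a rotation depending on $x$ is enough.

**Theorem 4.1** *Suppose that $r\le2$ and that (C) holds at $x^*$. Then $f$ has a strongly matrix convex representation of size $r$. It satisfies (T) if $B$ does.*

*Proof* For $r=1$ take $A=f$. Let $r=2$, and abbreviate $B_j=B_j(h)$. By (C) and Lemma 2.2, applied on the unit spheres of $(h,s)$ and $z$, there are $\mu,\delta>0$ such that

$$F(h,s;z):=z^\top B_2z-\delta\|h\|^2\|z\|^2+\mu\|B_1z-sz\|^2\ge0\tag{4.1}$$

on $R^{m+1}\times R^2$. By Lemma 2.3,

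$$F=\sum_j\big(\langle m_j(h),z\rangle+s\langle c_j,z\rangle\big)^2,$$

where $c_j\in R^2$ and the $m_j$ are linear. Comparing the coefficients of $s^2$ and $s$ gives

$$\sum_jc_jc_j^\top=\mu I,\qquad \sum_jc_jm_j(h)^\top=-\mu B_1+K(h),$$

where $K(h)$ is skew-symmetric and linear in $h$. Replace $sz$ by $B_1z$ inside each square, and use also the constant coefficient. This yields

$$0\le\sum_j\big(\langle m_j(h),z\rangle+\langle c_j,B_1z\rangle\big)^2=z^\top B_2z-\delta\|h\|^2\|z\|^2+2\langle B_1z,K(h)z\rangle .$$

Thus $B_2+[B_1,K(h)]\succeq\delta\|h\|^2I$. The mapping

$$A(x^*+h)=e^{-K(h)}\,\tilde B(x^*+h)\,e^{K(h)}$$

has the same eigenvalues as $\tilde B$. Its first-order term is $B_1$ and its second-order term is $B_2+[B_1,K(h)]$. The assertions follow. □

### 4.2 The structure of small representations

We now show that a representation of multiplicity less than $N_r-1$ must contain, to first order, a copy of a three-dimensional compression of $B$.

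**Lemma 4.1** *Let $r\ge3$, and let $\Phi:S_r\to S_R$ be linear, with $\lambda_1(\Phi(X))=\lambda_1(X)$ for all $X$. Then $\Phi(I)=I$. If $R<N_r-1$, there are a three-dimensional subspace $L\subset R^r$ and a linear map $J:L\to R^R$ such that*

$$(Jz)^\top\Phi(X)\,Jz=z^\top Xz\qquad(z\in L,\ X\in S_r).\tag{4.2}$$

*Proof* Applying the hypothesis to $-X$ shows that $\Phi$ also preserves the smallest eigenvalue. So $\Phi(I)=I$, and $\Phi$ preserves the Löwner order.

*Step 1: a dilation.* For $z\ne0$, the matrix $\Phi(I-zz^\top/\|z\|^2)$ is positive semidefinite and singular. Let $E(z)$ be its kernel. If $w\perp z$, then $0\preceq ww^\top\preceq\|w\|^2(I-zz^\top/\|z\|^2)$. Hence $\Phi(ww^\top)$ annihilates $E(z)$.

Write $z=(1,y)$ with $y\in R^{r-1}$. On an open set of $y$ where $\dim E(z)$ is minimal, choose a smooth $\zeta(y)\in E(z)$ with $\|\zeta(y)\|=\|z\|$. Define

$$g(y)=\Phi(e_1e_1^\top)^{1/2}\zeta(y).$$

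Let $y\ne y'$ and $z'=(1,y')$. The quadratic form $w\mapsto\zeta(y)^\top\Phi(ww^\top)\zeta(y')$ vanishes on the distinct hyperplanes $z^\perp$ and $z'^\perp$. It is therefore a multiple of $\langle w,z\rangle\langle w,z'\rangle$, and the choice $w=e_1$ identifies the multiple. By linearity in $X$ and continuity in $y'$,

$$\zeta(y)^\top\Phi(X)\zeta(y')=\langle g(y),g(y')\rangle\,z^\top Xz'\tag{4.3}$$

for all $y,y'$ in the open set and all $X$.

Let $V\subset R^{r\times R}$ be the span of the matrices $z\,g(y)^\top$. Taking $X=I$ in (4.3) shows that $\|g\|=1$, and that $z\,g(y)^\top\mapsto\zeta(y)$ extends to a linear isometry $T:V\to R^R$. Moreover,

$$\dim V\le R,\qquad (TM)^\top\Phi(X)\,TM=\operatorname{tr}(M^\top XM)\quad(M\in V).\tag{4.4}$$

*Step 2: a dimension count.* Shrink the open set so that $Dg$ has constant rank. We claim that $\dim\ker Dg\ge2$.

Suppose not, and fix $y$. The space $V$ contains $z\,g^\top$ and its first and second derivatives with respect to $y$. Multiply these matrices on the left by the map $\pi(t,v)=v-ty$, whose kernel is $Rz$.

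- The nonzero matrix $z\,g^\top$ is sent to $0$.
- The first derivatives give all matrices $v\,g^\top$ with $v\in R^{r-1}$.
- The second derivatives span all matrices $C\,(Dg)^\top$ with $C\in S_{r-1}$.

The last two spaces intersect trivially, because $(Dg)^\top g=0$. Also, $C(Dg)^\top=0$ only if the range of $C$ lies in $\ker Dg$, and such matrices $C$ form a space of dimension at most one. Hence

$$\dim V\ge1+(r-1)+(N_{r-1}-1)=N_r-1>R,$$

contradicting (4.4).

*Step 3: conclusion.* By the constant rank theorem, $g$ equals a fixed unit vector $g_0$ on a two-dimensional submanifold. The corresponding vectors $(1,y)$ span a space of dimension at least three. Let $L$ be a three-dimensional subspace of it. Then $z\,g_0^\top\in V$ for all $z\in L$. By (4.4), $Jz=T(z\,g_0^\top)$ satisfies (4.2). □

**Lemma 4.2** *Let $r\ge3$, and let $B$ be a smooth mapping into $S_r$ with $B(x^*)\in RI$ and $DB(x^*)$ onto $S_r$. Suppose that $f=\lambda_1\circ B$ has a matrix convex representation at $x^*$ of multiplicity less than $N_r-1$.*

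*Then there are points $\bar x\in\mathcal W_r$ arbitrarily close to $x^*$ with the following property. Let $B_1,B_2$ be computed at $\bar x$. There exist a three-dimensional subspace $L\subset R^r$ and a nonnegative biquadratic form $a$ on $R^m\times L$ such that, for $z\in L$,*

$$a(h,z)\le z^\top B_2(h)z\quad\text{if }B_1(h)z=\lambda_1(B_1(h))z,\tag{4.5}$$

$$a(h,z)= z^\top B_2(h)z\quad\text{if }B_1(h)=0.\tag{4.6}$$

*Proof* Let $A$ be the representation. The multiplicity of $\lambda_1(A(x))$ is upper semicontinuous. In an arbitrarily small relatively open neighborhood of $x^*$ in $\mathcal W_r$, choose $\bar x$ where this multiplicity takes its least value $R$. Then $R<N_r-1$, and the multiplicity equals $R$ on $\mathcal W_r$ near $\bar x$.

Apply Lemma 2.1 to $A$ at $\bar x$. We have $A_2(h)\succeq0$ and $\lambda_1(A_1(h))=\lambda_1(B_1(h))$. Applying this equality to $\pm h$ gives $\ker B_1\subset\ker A_1$. Since $B_1$ is onto, $A_1=\Phi\circ B_1$ for a map $\Phi$ as in Lemma 4.1. Take $L$ and $J$ from that lemma, and set

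$$a(h,z)=(Jz)^\top A_2(h)Jz\ge0 .$$

Let $z\in L$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $B_1(h)$. By (4.2), $\|Jz\|=1$ and

$$f(\bar x+th)\ge(Jz)^\top\tilde A(\bar x+th)Jz=f(\bar x)+t\lambda+t^2a(h,z)+O(t^3).$$

If $\lambda$ is simple, comparison with (2.2) proves (4.5). Otherwise, replace $h$ by $h+sh'$ with $B_1(h')=zz^\top$, and let $s\downarrow0$.

If $B_1(h)=0$, there is a curve $x(t)=\bar x+th+t^2k+O(t^3)$ in $\mathcal W_r$. Along it,

$$\tilde A(x(t))=f(x(t))I_R=\Phi(B(x(t))).$$

The terms of order $t^2$ give $A_2(h)+A_1(k)=\Phi(B_2(h))+\Phi(B_1(k))$. Thus $A_2(h)=\Phi(B_2(h))$, and (4.6) follows from (4.2). □

### 4.3 The lower bound

Let $\mathcal K_r$ be the space of skew-adjoint linear operators $u:S_r\to S_r$, with inner product $\langle u,u'\rangle=\frac12\operatorname{tr}(u^*u')$ and norm $|u|$. Our variables are $h=(X,u)\in H_r:=S_r\times\mathcal K_r$, with $\|h\|^2=\|X\|^2+|u|^2$. Define

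$$\begin{aligned}
\Gamma(X,u)&=\big(\|X\|^2+|u|^2\big)I-X^2+2u(X),\\
B^\varepsilon(X,u)&=X+\Gamma(X,u)+\varepsilon\|h\|^2I .
\end{aligned}\tag{4.7}$$

**Lemma 4.3** *If $z$ is a unit eigenvector of $X$, then $z^\top\Gamma(X,u)z\ge0$.*

*Proof* Write $P=zz^\top$ and $X=\lambda P+X'$, with $X'z=0$. Skew-adjointness gives $\langle u(X),P\rangle=\langle u(X'),P\rangle$. The nonzero singular values of $u$ occur in pairs, so its operator norm is at most $|u|$. Therefore

$$z^\top\Gamma(X,u) z=\|X'\|^2+|u|^2+2\langle u(X'),P\rangle\ge(\|X'\|-|u|)^2 .\qquad\square$$

The next lemma says that, for $r=3$, this positivity on eigenvectors cannot be extended to all vectors.

**Lemma 4.4** *There is $\eta>0$ such that no nonnegative biquadratic form $a$ on $H_3\times R^3$ satisfies both of the following for all unit vectors $z$:*

$$a(h,z)\le z^\top\Gamma(h)z+\eta\|h\|^2\quad\text{if }Xz=\lambda_1(X)z\text{ and }\lambda_1(X)\ge0,\tag{4.8}$$

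$$a((0,u),z)\ge(1-\eta)|u|^2\quad\text{for all }u.\tag{4.9}$$

*Proof* *Step 1: reduction to $\eta=0$.* Suppose that such forms exist for a sequence $\eta\to0$. Write $a(h,z)=z^\top M(h)z$ with $M(h)\succeq0$.

Condition (4.8) bounds $\operatorname{tr}M(h)$ for each $h=(0,u)$. It also bounds it for $h=(yy^\top,0)$ with $\|y\|=1$: use the pair $(h,y)$ and the pairs $(-h,z)$ with $z\perp y$. These vectors $h$ span $H_3$, and $\operatorname{tr}M$ is a positive semidefinite quadratic form. So the forms $a$ are bounded, and a limit satisfies (4.8) and (4.9) with $\eta=0$.

For this limit, put $c(h,z)=z^\top\Gamma(h)z-a(h,z)$. Then

$$c((0,u),z)=0\quad\text{for all }u,z.\tag{4.10}$$Fix a unit vector $z$, and consider $c(\cdot,z)$ on the subspace $\{(X,u):Xz\in Rz\}$. By (4.8) it is nonnegative near $(zz^\top,0)$. At that point it equals $-a\le0$. A quadratic form with a local minimum is positive semidefinite, so

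$$c((X,u),z)\ge0\quad\text{whenever }Xz\in Rz.\tag{4.11}$$

*Step 2: averaging.* The group $O(3)$ acts on $z$, by conjugation on $X$, and hence by conjugation on $u$. The form $z^\top\Gamma(h)z$ is invariant. Averaging preserves $a\ge0$, (4.10) and (4.11), so we may assume that $c$ is invariant. By (4.10),

$$c((X,u),z)=z^\top\big(C(X)+\Delta_u(X)\big)z,$$

where $C(X)\in S_3$ is quadratic in $X$, and $\Delta_u(X)\in S_3$ is bilinear in $(u,X)$. Both are equivariant.

If $X$ is diagonal, then $C(X)$ commutes with all diagonal sign matrices, so it is diagonal. Its diagonal entries are nonnegative by (4.11). By equivariance,

$$C(X)\succeq0\quad\text{for all }X.\tag{4.12}$$

*Step 3: the mixed term.* Scaling $u$ in (4.11) shows that $z^\top\Delta_u(X)z=0$ whenever $Xz\in Rz$. For fixed $u$, the adjoint operator therefore satisfies

$$\Delta_u^*(zz^\top)=z\,k(z)^\top+k(z)z^\top,\qquad k(z)\perp z .$$

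The diagonal entry $2z_ik_i(z)$ is a quadratic form in $z$ that vanishes when $z_i=0$, so it is divisible by $z_i$. Thus $k$ agrees with a linear map off the coordinate hyperplanes. This map is skew-symmetric, since $k(z)\perp z$. Consequently $\Delta_u$ belongs to

$$\mathcal D=\{X\mapsto[K,X]:K^\top=-K\}\subset\mathcal K_3 .$$

Under $SO(3)$, the space $S_3$ is the sum of irreducible representations of dimensions $1$ and $5$. Hence $\mathcal K_3\cong\Lambda^2S_3$ is the sum of irreducible representations of dimensions $3$, $5$ and $7$. The first of these is $\mathcal D$. The map $u\mapsto\Delta_u$ is equivariant, so Schur's lemma gives

$$\Delta_u=0\quad\text{for }u\perp\mathcal D.\tag{4.13}$$

*Step 4: a negative value.* Take

$$z=e_1,\qquad P=e_1e_1^\top,\qquad X=(e_1e_2^\top+e_2e_1^\top)/\sqrt2 .$$

Let $\xi\in\mathcal K_3$ send $X$ to $P$, send $P$ to $-X$, and vanish on their orthogonal complement. Then $|\xi|=1$ and $\langle u,\xi\rangle=z^\top u(X)z$ for all $u$.

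The operators $d_{ij}=[e_ie_j^\top-e_je_i^\top,\,\cdot\,]$, $i<j$, form an orthogonal basis of $\mathcal D$. Each has eigenvalues $0,0,\pm\mathrm i,\pm2\mathrm i$, so $|d_{ij}|^2=5$. Direct calculation gives

$$\langle d_{12},\xi\rangle=\sqrt2,\qquad\langle d_{13},\xi\rangle=\langle d_{23},\xi\rangle=0 .$$

Thus $u=-\xi+\frac{\sqrt2}5d_{12}$ is orthogonal to $\mathcal D$, with $|u|^2=\frac35$ and $\langle u,\xi\rangle=-\frac35$. We obtain

$$z^\top\Gamma(X,u)z=1+\tfrac35-\tfrac12-\tfrac65=-\tfrac1{10}.\tag{4.14}$$

By (4.12) and (4.13), $c((X,u),z)\ge0$. Hence $a((X,u),z)\le-\frac1{10}$, a contradiction. □

**Theorem 4.2** *Let $r\ge3$, and let $\varepsilon>0$ be sufficiently small. Let $B=B^\varepsilon$ be the quadratic mapping (4.7), and let $f=\lambda_1\circ B$. Then:*

*(i) $B$ has multiplicity $r$ and satisfies (T) at $0$, and $f$ is strongly convex near $0$;*

*(ii) every matrix convex representation of $f$ at $0$ has multiplicity at least $N_r-1$;*

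*(iii) no matrix convex representation of $f$ satisfies (T) at $0$.*

*The same conclusions hold for every smooth $S_r$-valued mapping $B$ with $B(0)=0$ whose first two derivatives at $0$ are sufficiently close to those of $B^\varepsilon$.*

*Proof* (i) For $B^\varepsilon$ we have $B_1(X,u)=X$, which is onto. Lemma 4.3 gives (C). Both properties persist under small changes of $B_1$ and $B_2$; for (C) this follows by compactness of the unit spheres. Theorem 3.2 gives strong convexity.

(ii) Suppose that there is a representation of smaller multiplicity. Apply Lemma 4.2, with $\bar x$ close to $0$. The linear map $h=(X,u)\mapsto(B_1(h),u)$ is close to the identity, and we use it to define new coordinates. In these coordinates $B_1(X,u)=X$. If $\varepsilon$, the perturbation and $\|\bar x\|$ are small enough, then

$$|z^\top(B_2(h)-\Gamma(h))z|\le\eta\|h\|^2\|z\|^2,$$

with $\eta$ from Lemma 4.4.

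Choose an orthonormal basis of $L$. Extension by zero embeds $S_3$ isometrically in $S_r$ as the matrices supported on $L$, and likewise embeds $\mathcal K_3$ in $\mathcal K_r$. On the resulting copy of $H_3\times L$, the form $z^\top\Gamma(h)z$ is the one defined by (4.7) for $r=3$. If $\lambda_1(X)\ge0$, extension by zero does not change the largest eigenvalue of $X$. So (4.5) and (4.6) imply (4.8) and (4.9) for the restriction of $a$. This contradicts Lemma 4.4.

(iii) If a representation of multiplicity $R$ satisfies (T), then $\mathcal U$ has codimension $N_R-1$. This space depends only on $f$, so $R=r$. But $r<N_r-1$ for $r\ge3$, contradicting (ii). □

Theorems 3.2, 4.1 and 4.2 combine as follows.

**Corollary 4.1** *Consider all functions $\lambda_1\circ B$, in any number of variables, that are strongly convex near a point at which the smooth mapping $B$ is transversal with multiplicity $r$. Let $\nu(r)$ be the least integer such that each has a matrix convex representation there of size at most $\nu(r)$. Then $\nu(1)=1$, $\nu(2)=2$, and*

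$$\frac{r(r+1)}2-1\ \le\ \nu(r)\ \le\ \frac{r(r+1)}2\qquad(r\ge3).$$

## 5 Application

Consider a mapping of the kind that occurs in bilinear matrix inequalities,

$$\mathcal B(x)=F_0+\sum_ix_iF_i+\sum_{i,j}x_ix_jF_{ij}.$$

Huang et al. (2017) obtain convexity of $\lambda_1\circ\mathcal B$ by assuming that the block matrix $[F_{ij}]$ is positive semidefinite. At a transversal point, Theorem 3.2 shows that local strong convexity is equivalent to (C), with no assumption on this block matrix. Whenever (C) holds, lower models are available.

**Corollary 5.1** *Suppose that (C) holds at $x^*$, and let $A$ be the representation (3.1). There are constants $0<\tau\le\tau'$ such that, for all $x,y$ near $x^*$,*

$$\frac\tau2\|x-y\|^2\le f(x)-\lambda_1\big(A(y)+DA(y)[x-y]\big)\le\frac{\tau'}2\|x-y\|^2 .$$

*Proof* Near $x^*$ we have $\tau\|h\|^2I\preceq D^2A[h,h]\preceq\tau'\|h\|^2I$. Integrate along the segment from $y$ to $x$, and use monotonicity of $\lambda_1$. □

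Linearizing the original mapping need not give a lower model, even when $f$ is strongly convex. For $B=B^\varepsilon$,

$$B(th)+DB(th)[-th]=-t^2B_2(h).$$

Take the vector $h$ from (4.14), for which $\|h\|^2=\frac85$, and let $\varepsilon<\frac1{16}$. The matrix on the right then has a positive eigenvalue for every $t\ne0$. So the model built at $th$ exceeds $f(0)=0$ at the origin.

*Remark 5.1* The lower bound concerns representations of the function, as in Definition 2.1. It does not apply to general matrix inequalities for the epigraph. Under (C), inequality (4.1) holds for every $r$, and Lemma 2.2 likewise shows that

$$G(x,t)=(\tilde B(x)-tI)+\mu(\tilde B(x)-tI)^2$$

is strongly matrix convex near $(x^*,\lambda^*)$ for large $\mu$. Locally, $G(x,t)\preceq0$ if and only if $f(x)\le t$. This is the usual penalty convexification, and it has size $r$. The quadratic growth in size comes from requiring that $t$ enter only through $-tI$.

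## 6 Conclusions

Near a transversal point, every strongly convex maximum eigenvalue function of a smooth mapping has a matrix convex representation. For multiplicity at most two, the representation can be kept transversal. For multiplicity $r\ge3$, the multiplicity of the representation may have to rise to at least $r(r+1)/2-1$, and transversality is then lost.

We have not decided which of the two values in Corollary 4.1 is correct for $r\ge3$. It also remains to characterize the representable functions when transversality or strong convexity fails. Examples 3.1 and 3.2 show that such a characterization must account for both higher-order and algebraic obstructions.
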